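# Lower bounds on the number of probabilistic oracle calls for feasibility of uncertain LMIs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative randomized methods for an uncertain linear matrix inequality (LMI) of size $m$ in $n$ variables query a *probabilistic oracle*, which draws fresh uncertainty samples until one is violated. Their bounds on the number of calls depend on the ratio $\rho=R/r$ between the radii of a bounding hypercube and of a ball of robust solutions. We ask how much of this dependence is unavoidable for a scheme that sees the problem only through the oracle and must reach violation probability $\varepsilon$ with confidence $2/3$.

If the oracle returns a deep cut, $\Omega(nm\ln(1+m^{-1}\ln\rho))$ calls are needed for all $m\ge2$, $\varepsilon\le1/2$ and large $\rho$. Hence no bound free of $\rho$ exists, even for $2\times2$ LMIs. For one variable and fixed $m,\varepsilon$, we give a matching scheme with $O(\ln\ln\rho)$ calls. If the oracle returns the whole violated LMI, $\rho$ can be eliminated. For fixed $n$ and $m\ge n+1$, and small $\varepsilon$, the optimal number of calls is then $\Theta(\min\{\ln\rho,\ L^n/(\ln L)^{n-1}\})$, where $L=\ln(1/\varepsilon)$.

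*Keywords:* Randomized algorithms; Uncertain linear matrix inequalities; Oracle complexity

## 1. Introduction

A standard way to handle an uncertain LMI is to test a candidate on random samples and to correct it whenever a sample is violated. The correction may be a gradient step (Calafiore & Polyak, 2001), an ellipsoid step (Kanev, De Schutter, & Verhaegen, 2003; Oishi, 2007), or a move to an analytic center (Calafiore & Dabbene, 2007).

Calafiore and Dabbene treat the test as an oracle that can serve any cutting plane rule. They bound the number of calls by $O(n^2\rho^{2.1})$ for their rule, and quote $2n^2\ln(\sqrt n\rho)$ for the ellipsoid rule. Their Remark 3 suggests that deep cuts do better than neutral ones, and their Remark 7 asserts that a ball of solutions is needed for an a priori bound on the iterations. Here we examine both remarks for *all* update rules.

The need for a ball is not evident, since a fraction $\varepsilon$ of the constraints may be violated. The scenario approach needs no ball (Calafiore & Campi, 2006). We shall see that deep cuts need none either when $m=1$, or when there is no uncertainty. The classical $\Omega(n\ln\rho)$ bound (Nemirovski & Yudin, 1983) and the impossibility results of Dadush, Végh, and Zambelli (2022) do not settle the matter. They use adversarial oracles, whereas here each cut is the linearization of a random LMI of bounded size.

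The answer depends on what the oracle returns.

- With deep cuts and $m\ge2$, the dependence on $\rho$ cannot be removed (Theorem 1). For $n=1$ and fixed $m,\varepsilon$, its exact order is $\ln\ln\rho$, exponentially below the ellipsoid bound (Theorem 2).
- With the whole violated LMI, it can be removed. For fixed $n$ and $m\ge n+1$, we determine the number of calls up to a constant factor, jointly in $\rho$ and $\varepsilon$ (Theorem 3).

The closest lower bounds we know for random violated constraints concern one pivot rule for linear programs, and are powers of the logarithm of the number of constraints (Gärtner, Solymosi, Tschirschnitz, Valtr, & Welzl, 2001; Milatz, 2018). In learning theory, Głuch and Urbanke (2021) obtain a bound polylogarithmic in $1/\varepsilon$ from random counterexamples. Their learner may query arbitrary classifiers, while we may only query points. Renegar (1987) proves doubly logarithmic bounds for root finding, but these count arithmetic operations on a known polynomial.

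Section 2 defines the model. Sections 3 and 4 treat the two oracles, with one long proof deferred to the Appendix. Section 5 compares the oracles on an example, and Section 6 concludes.

## 2. Problem statement

Let $F(x,\delta)=F_0(\delta)+\sum_{i=1}^nx_iF_i(\delta)$ be symmetric of size $m$, and let Prob be a probability measure on the uncertainty set $\mathcal D$. Define
$$f(x,\delta)=\lambda_{\max}(F(x,\delta)),\qquad \mathcal V(x)=\{\delta:f(x,\delta)>0\},\qquad V(x)=\mathrm{Prob}\,\mathcal V(x).$$

**Assumption 1.** The set $\mathcal X=\{x:\mathcal V(x)=\emptyset\}$ lies in $\mathcal Q=[-R,R]^n$ and contains a ball of radius $r$. We put $\rho=R/r$. The value $\rho=\infty$ means only that $\mathcal X$ is nonempty.

A *call* specifies a point $x\in\mathbb R^n$ and an integer $N$. The oracle draws up to $N$ fresh independent samples, and answers "feasible" if none lies in $\mathcal V(x)$. Otherwise it stops at the first violated sample $\delta$ and reports the number of draws, together with the following data.

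- The **cut oracle** reports $f(x,\delta)$ and the subgradient $g=(\xi^TF_i(\delta)\xi)_{i=1}^n$, where $\xi$ is a unit top eigenvector. These give the deep cut $f(x,\delta)+g^T(y-x)\le0$.
- The **LMI oracle** reports $F_0(\delta),\dots,F_n(\delta)$.

A *scheme* is any randomized procedure that knows $n,m,\varepsilon,R,r$ and learns about $F$ and Prob only through calls. Let $N_{\rm cut}$ and $N_{\rm LMI}$ be the least call budgets with which some scheme returns a point with $V(x)\le\varepsilon$, with probability at least $2/3$, on every instance. The ellipsoid bound gives
$$N_{\rm LMI}\le N_{\rm cut}=O(n^2\ln(n\rho)).\tag{1}$$

**Remark 1.** Computation, memory and inner iterations are free in this model, which strengthens the lower bounds. The model excludes methods that use a formula for $F$, or that retain samples which were not violated.

Our schemes stop and return the query point whenever the answer is "feasible", unless stated otherwise. With a budget of $H$ calls we take $N\ge\varepsilon^{-1}\ln(10H)$. The probability of stopping in this way at a point with $V(x)>\varepsilon$ is then at most $H(1-\varepsilon)^N\le1/10$. A sample returned at $x$ has the law Prob conditioned on $\mathcal V(x)$.

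## 3. Oracles that return a deep cut

### 3.1. A two-by-two building block

Let $(\ln a,\ln t)$ be uniform on $[0,1]^2$, and put
$$\varphi(z)=\lambda_{\max}\left(a\begin{bmatrix}0&z\\z&-2t\end{bmatrix}\right)=a(S-t)=\frac{az^2}{S+t},\qquad S=\sqrt{z^2+t^2}.$$
Since $\max\{1,|z|\}\le S+t\le7\max\{1,|z|\}$, we have
$$\chi(z)/7\le\varphi(z)\le3\chi(z),\qquad \chi(z)=\min\{z^2,|z|\}.\tag{2}$$
Let $\mu_z$ be the law of $(\varphi(z),\varphi'(z))$. The next lemma shows that a cut taken at a small distance $|z|$ from the root cannot locate it to better than order $|z|^3$.

**Lemma 1.** *For $z\ne0$, the total variation distance between $\mu_z$ and $\mu_{z'}$ is at most $700|z-z'|/\min\{1,|z|^3\}$.*

**Proof.** By symmetry let $z>0$. Put $d=\varphi/\varphi'=zS/(S+t)$ and
$$u=z-d=\frac{zt}{S+t},\qquad w=2d-z=\frac{z^3}{(S+t)^2}.$$
Then
$$\ln t=\ln u+\tfrac12\ln z-\tfrac12\ln w,\qquad \ln a=\ln\varphi-\tfrac12\ln z-\tfrac12\ln w.\tag{3}$$
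For fixed $z$, (3) maps $(d,\ln\varphi)\in(z/2,z)\times\mathbb R$ bijectively onto $\mathbb R^2$. Hence $(d,\ln\varphi)$ has density $1/u+1/w$ where (3) lies in $[0,1]^2$, and zero elsewhere. On this support, $z,u,w\ge\min\{1,z^3\}/49$.

Let $\kappa=49|z-z'|/\min\{1,z^3\}$. We may assume $\kappa\le1/10$, since otherwise the claim is trivial. Replacing $z$ by $z'$ at fixed $(d,\varphi)$ multiplies each of $z,u,w$ by a factor in $[1-\kappa,1+\kappa]$. It therefore moves each quantity in (3) by at most $3\kappa$.

Where (3) lies in $[3\kappa,1-3\kappa]^2$, the density for $z'$ is thus at least $(1+\kappa)^{-1}$ times that for $z$. The two laws have common mass at least $(1-6\kappa)^2/(1+\kappa)\ge1-13\kappa$. □

Set $h_0=2^{-16}$ and $h_j=h_{j-1}^7$.

**Lemma 2.** *Let $\vartheta$ be uniform on $[0,h_0]$. A randomized player chooses $y_1,\dots,y_J$ in turn, and after each choice sees a fresh draw from $\mu_{y_j-\vartheta}$. The probability that $|y_j-\vartheta|\le h_J$ for some $j$ is at most $1/16$.*

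**Proof.** We compare with a truncated game, a familiar device in oracle lower bounds (see Woodworth & Srebro, 2016). Let $\vartheta_j$ be $\vartheta$ rounded down to a multiple of $h_j$, and draw the $j$th answer from $\mu_{y_j-\vartheta_j}$.

In this game, given $\vartheta_{j-1}$ and $y_j$, the value $\vartheta$ is uniform on an interval of length $h_{j-1}$. So $|y_j-\vartheta|\le h_{j-1}^2$ has probability at most $2h_{j-1}$. Outside this event, Lemma 1 lets us couple the true and truncated answers with failure probability at most $700h_j/h_{j-1}^6=700h_{j-1}$. Finally, $702\sum_{j\ge0}h_j<1/16$ and $h_{j-1}^2\ge h_J$. □

### 3.2. A lower bound for every update rule

**Theorem 1** (*The radius cannot be eliminated*). *There is an absolute constant $c>0$ such that, for $n\ge1$, $m\ge2$, $\varepsilon\le1/2$ and $\ln\rho\ge84$,*
$$N_{\rm cut}\ge c\,nm\ln\Big(1+\frac{\ln\rho}{m}\Big).$$
*In particular, $N_{\rm cut}=\infty$ when $\rho=\infty$.*

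**Proof.** We show that $N_{\rm cut}\ge nKJ/4$ whenever the positive integers $K,J$ satisfy $2K\le m$ and $12K7^J\le\ln\rho$.

*The instance.* Put $\tau=h_J$, $A=16/\tau$ and $\omega=1/(200A^2)$. Draw independent numbers $\vartheta_{ik}$, for $i\le n$ and $k\le K$, uniformly on $[0,h_0]$. They are fixed throughout the run. Define
$$z_{i1}=x_i-\vartheta_{i1},\qquad z_{i,k+1}=Az_{ik}-\vartheta_{i,k+1}.$$
A sample $\delta$ consists of a uniform coordinate $i$ and $K$ independent pairs $(a,t)$, which define functions $\varphi_1,\dots,\varphi_K$. The matrix $F(x,\delta)$ is block diagonal, padded with diagonal entries $-1$. Its $k$th block is the block of Section 3.1, shifted and scaled to have top eigenvalue
$$\psi_k=\omega^k\big(\varphi_k(z_{ik})-\tau^2/14\big).$$

Say that $x$ *hits* block $(i,k)$ if $|z_{ik}|\le\tau$, and *misses* it otherwise. After a miss we have $15\le|z_{i,k+1}|\le2A|z_{ik}|$. So the next block is missed too, and (2) gives
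$$\psi_k\ge\omega^k\chi(z_{ik})/14>12A^2\omega^{k+1}\chi(z_{ik})\ge\psi_{k+1}.$$
Thus a sample with a missed block is violated, and its cut depends only on the blocks up to the first missed one. Ties between positive block values have probability zero.

If $|z_{iK}|\le\tau/8$, backward induction gives $|z_{ik}|\le\tau/8$ for all $k$, so all $\psi_k\le0$ by (2). Hence $\mathcal X$ contains a ball of radius $A^{-K}$. It lies in $[-1,1]^n$, because its points hit every block $(i,1)$. Since $\ln A\le12\cdot7^J$, Assumption 1 holds after scaling.

*The count.* Call the examination of one sample an *evaluation* of its coordinate. Regard the output as one last evaluation of every coordinate. An evaluation of coordinate $i$ *reaches* $(i,k)$ if it hits all earlier blocks. A block is *cheap* if it is hit in one of the first $J$ evaluations that reach it.

Fix $(i,k)$ and condition on all the other numbers $\vartheta$. The player of Lemma 2 can simulate the scheme by spending one probe on each evaluation that reaches $(i,k)$, and treating that block as missed. The simulation is exact up to the first hit. So each block is cheap with probability at most $1/16$. By Markov's inequality, fewer than $nK/4$ blocks are cheap with probability at least $3/4$.

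A scheme that succeeds with probability $2/3$ therefore has a successful run with fewer than $nK/4$ cheap blocks. Its output has $V(x)\le1/2$, so it hits all blocks of at least $n/2$ coordinates. At least $nK/4$ of these blocks are not cheap. Each was the first missed block in at least $J$ evaluations, and each such evaluation ends a call. The run thus makes at least $nKJ/4$ calls.

*The parameters.* Take $K=\min\{\lfloor m/2\rfloor,\lfloor(\ln\rho)/84\rfloor\}$ and the largest admissible $J\ge1$. If $K$ equals the second term, then $KJ\ge(\ln\rho)/168$, which suffices. Otherwise $K\ge m/3$ and $(\ln\rho)/m\le6\cdot7^{J+1}$, which also suffices. □

For $m\ge\ln\rho$ the bound is $\Omega(n\ln\rho)$. When also $\rho\ge n$, this matches the $O(n\ln(n\rho))$ calls of the center of gravity method (Nemirovski & Yudin, 1983).

**Remark 2.** The uncertainty is essential. For a single feasible LMI, proceed as follows. At step $j$, choose any feasible $\hat F_j$ of size $m$ whose polynomial $p_j(x,\lambda)=\det(\lambda I-\hat F_j(x))$ vanishes at all observed pairs $(x_i,f(x_i))$. The true LMI is one such choice. Query a point $x_j$ with $\hat F_j(x_j)\preceq0$.

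If $f(x_j)>0$, then $p_j(x_j,f(x_j))>0$. The polynomials used in failed steps are therefore linearly independent. So there are at most $\binom{n+m+1}{m}$ failed steps, whatever $\rho$ is.

### 3.3. A matching scheme for one variable

Let $n=1$, and let $P_m$ be the set of fractions with numerator and nonzero denominator in $\{-m,\dots,m\}$. Constants in this subsection depend only on $m$. A Newton polygon argument shows that $f$ is nearly a pure power at all but boundedly many scales.

**Lemma 3.** *There is $C$ such that, for every $f(x)=\lambda_{\max}(F_0+xF_1)$ and $x^*$ with $f(x^*)\le0$, some set $U$ of at most $C$ reals has the following property. If $f(x)>0$, $g$ is a subgradient at $x$, $k\ge1$ and $\mathrm{dist}(\ln|x-x^*|,U)\ge Ck$, then*
$$|x-pf(x)/g-x^*|\le4^{-k}|x-x^*|\quad\text{for some }p\in P_m.$$

**Proof.** Write $h(z,\lambda)=\det(\lambda I-F_0-(x^*+z)F_1)=\sum c_{ij}z^i\lambda^j$. Any two nonzero terms have equal modulus along a line in the plane $(\ln|z|,\ln\lambda)$. Let $U$ consist of the abscissae of those lines that are vertical, and of the intersections of nonparallel lines.

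Put $z=x-x^*$, $\lambda=f(x)$, $\Delta=Ck$ and $\eta=e^{-\Delta/(3m)}$. Let $M$ be the largest modulus of a term at $(z,\lambda)$. Call a term *dominant* if its modulus is at least $\eta M$. Since $h(z,\lambda)=0$, at least two terms are dominant when $C$ is large.

If three dominant exponents $(i,j)$ were not collinear, Cramer's rule would put a point of $U$ within $2\Delta/3$ of $\ln|z|$. Two dominant terms with the same $j$ would do so too. Hence the dominant exponents lie on a line $i+pj=\nu$ with $p\in P_m$.

It follows that, for $s\in[1/2,2]$ and $v\in[0,2]$,
$$\frac{h(sz,s^pv\lambda)}{Ms^\nu}=Q(v)+O(\eta),$$
where $Q$ has degree at most $m$ and a coefficient of modulus one. By Lagrange interpolation, a subinterval of $[0,2]$ on which $Q=O(\eta)$ has length $O(\eta^{1/m})$.

The continuous function $v(s)=f(x^*+sz)/(s^p\lambda)$ has $v(1)=1$, and $Q(v(s))=O(\eta)$ while $v(s)\in[0,2]$. Therefore $v(s)=1+O(\eta^{1/m})$ on $[1/2,2]$. By convexity, $zg/\lambda$ lies between the difference quotients of $s^pv(s)$ from $1$ to $1\pm\eta^{1/(2m)}$. Thus, for large $C$,
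$$|zg/\lambda-p|=O(\eta^{1/(2m)})\le4^{-k}.$$
Finally, $f(x^*)\le0$ gives $|\lambda/g|\le|z|$, and the claim follows. □

The scheme below tries Schröder's multiple-root step $x-pf/g$ for every $p$. It adapts its precision as in quadratic interval refinement (Abbott, 2014). Start with $I=[-R,R]$ and $k=1$, and repeat the following round.

1. Let $D=|I|$. Call the oracle at the midpoint $x$ of $I$, obtaining $f$ and $g$.
2. For each $p\in P_m$, call it at the two points $x-pf/g\pm4^{-k}D$.
3. Intersect $I$ with all the cuts obtained.
4. If $|I|\le2\cdot4^{-k}D$, declare *success* and double $k$. Otherwise halve $k$.

A round with $k=1$ always succeeds, by the midpoint cut.

**Theorem 2.** *For $n=1$, $\rho\ge16$ and $\varepsilon\le1/2$, we have $N_{\rm cut}\le C_m\varepsilon^{-1}\ln\ln\rho$. Hence $N_{\rm cut}=\Theta(\ln\ln\rho)$ as $\rho\to\infty$, for $n=1$ and fixed $m\ge2$ and $\varepsilon\le1/2$.*

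**Proof.** Fix $x^*\in\mathcal X$, and let $U_\delta$ be the set of Lemma 3 for the sample $\delta$. A round succeeds if one of its guesses $x-pf/g$ is within $4^{-k}D$ of $x^*$. Since $0\in P_m$, a failure implies $4^{-k}D<|x-x^*|\le D$. By Lemma 3, the sample returned at the midpoint then satisfies
$$\mathrm{dist}(\ln D,U_\delta)\le(C+2)k.\tag{4}$$

Because $|I|\ge2r$, the parameter $k$ takes $O(\ln\ln\rho)$ values. Before a value $k$ is used again, there is a success with parameter at least $k/2$, which lowers $\ln D$ by at least $(k/2)\ln2$. So along *any* run, each fixed $\delta$ satisfies (4) in only $O(\ln\ln\rho)$ rounds.

Consider the rounds before the scheme stops or meets a midpoint with $V\le\varepsilon/8$. Given the past, such a round fails with probability at most $8/\varepsilon$ times the Prob-measure of (4). Summing along the run, the expected number of failures is $O(\varepsilon^{-1}\ln\ln\rho)$. Successes exceed failures by $O(\ln\ln\rho)$.

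By Markov's inequality, after $T=O(\varepsilon^{-1}\ln\ln\rho)$ rounds the scheme has stopped or met such a midpoint, with probability at least $0.9$.

It remains to select among the $T$ midpoints. In this last phase we use calls with $N=\lceil1/\varepsilon\rceil$ as coin tosses. The answer "feasible" has probability at least $3/4$ if $V\le\varepsilon/8$, and at most $1/e$ if $V>\varepsilon$. Median elimination finds a coin within $1/4$ of the best among $T$, with probability $0.9$, in $O(T)$ tosses (Even-Dar, Mannor, & Mansour, 2006). Including the risk of a bad early stop, the total failure probability is at most $0.3$. □

## 4. Oracles that return the violated LMI

In this section and in the Appendix, $L=\ln(1/\varepsilon)$ and constants may depend on $n$ and $m$.

**Theorem 3** (*Exact order in fixed dimension*). *Fix $n,m\ge1$. For $\varepsilon\le1/64$ and $4\le\rho\le\infty$, let*
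$$\Gamma=\min\Big\{\ln\rho,\ \frac{L^n}{(\ln L)^{n-1}}\Big\}.$$
*Then $N_{\rm LMI}=O(\Gamma)$. If $m\ge n+1$, also $N_{\rm LMI}=\Omega(\Gamma)$.*

So the $\ln\rho$ growth in (1) is optimal, even for the stronger oracle, until $\ln\rho$ reaches the second term. For $m=1$ the two oracles coincide, and the upper bound applies to deep cuts. We prove the upper bound here, and the lower bound in the Appendix.

### 4.1. A geometric lemma

The scheme stores a growing set $\mathcal G$ of sampled LMIs. Its query point $z$ is the lexicographically least point of $\mathcal Q$ that satisfies them. The next lemma is a form of Clarkson's (1995) observation that each set of violators contains an element of the optimal basis.

**Lemma 4.** *Let $z_1,\dots,z_n$ be earlier query points, such that each member of $\mathcal G$ is violated by at most one of them. Then $\mathcal V(z)\subseteq\bigcup_i\mathcal V(z_i)$.*

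**Proof.** Take $x^*\in\mathcal X$. By Radon's theorem, some point $y\in\mathcal Q$ lies in the convex hull of every $n+1$ of the points $z_1,\dots,z_n,z,x^*$. Each member of $\mathcal G$ holds at $n+1$ of them, and hence at $y$.

Omitting $x^*$ shows that $y$ is lexicographically at most $z$, so $y=z$. Omitting $z$ now gives $z\in\mathrm{conv}\{z_1,\dots,z_n,x^*\}$, and convexity finishes the proof. □

### 4.2. Outer iterations

Let $\gamma=L^{-1/2}$ and $k=\lceil L/\ln(1/\gamma)\rceil$, so that $\gamma^k\le\varepsilon$. The scheme keeps a list of at most $n-1$ earlier query points $z_i$, with integer levels $\ell_1\ge\ell_2\ge\cdots$. The list and $\mathcal G$ start empty.

The operation $\mathrm{CUT}(s)$ makes $s$ calls at $z$, stores those returned LMIs that all listed points satisfy, and recomputes $z$. With $s_0,s_1,C$ chosen below, repeat:

1. If the list has fewer than $n-1$ entries, set $\ell=0$. Otherwise run $\mathrm{CUT}(s_0)$ a total of $\lceil CL\rceil$ times and set $\ell=\ell_{n-1}+1$. For $n=1$, set $\ell=k$ instead.
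2. If $\ell=k$, return $z$.
3. Delete the entries of level below $\ell$. Put $z'=z$, run $\mathrm{CUT}(s_1)$, and append $z'$ with level $\ell$.

### 4.3. Proof of the upper bound

The vector of levels, padded with $-1$, increases lexicographically at each pass. So there are at most $(k+1)^{n-1}$ passes.

We use the net theorem. For a family of VC dimension $v$, an independent sample of size $O(\alpha^{-1}(v\ln(2/\alpha)+\ln(1/\beta)))$ meets every member of measure above $\alpha$, with probability at least $1-\beta$ (Haussler & Welzl, 1987).

The condition $F\preceq0$ says that the coefficients of $\det(\lambda I-F)$ are nonnegative. The sets $\mathcal V(x)$ are thus defined by $m$ polynomial inequalities of bounded degree in $n$ parameters. They have bounded VC dimension (Goldberg & Jerrum, 1995), as do their intersections with any fixed set.

We maintain three invariants:

- (a) each stored LMI is violated by at most one listed point;
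- (b) every $x$ satisfying $\mathcal G$ has $\mathrm{Prob}(E_i\cap\mathcal V(x))\le\gamma V(z_i)/(2n)$, where $E_i=\mathcal V(z_i)\setminus\bigcup_{j<i}\mathcal V(z_j)$;
- (c) $V(z_i)\le\gamma^{\ell_i}$.

Invariant (a) follows from the storage rule. Deletions remove a final segment of the list, so $E_i$ is unchanged while $z_i$ is listed. Apply the net theorem to the conditional law on $\mathcal V(z_i)$. With $s_1=O(\sqrt L\ln L)$, it gives (b) in all passes with probability at least $0.9$.

For (c), suppose the list is full, and put $W(z)=\mathcal V(z)\setminus\bigcup_i\mathcal V(z_i)$. By (b) and (c),
$$V(z)\le\mathrm{Prob}\,W(z)+\gamma^\ell/2.\tag{5}$$
Lemma 4, applied to the list and the previous query point, shows that $W(z)$ can only shrink during step 1.

Choose the constant $s_0$ from the net theorem with $\alpha=1/4$ and $\beta=1/2$. Each $\mathrm{CUT}(s_0)$ then gives $\mathrm{Prob}\,W(z_{\rm new})\le V(z_{\rm old})/4$ with conditional probability at least $1/2$. By (5), this halves $\mathrm{Prob}\,W$ whenever it exceeds $\gamma^\ell/2$.

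Only $O(L)$ halvings are needed. For large $C$, a Chernoff bound shows that they occur in all passes with probability at least $0.9$. Then (5) gives $V(z)\le\gamma^\ell$, which proves (c) and the correctness of the output.

Including a bad early stop, the failure probability is at most $0.3$. The number of calls is $O(L(k+1)^{n-1})=O(L^n/(\ln L)^{n-1})$. Together with (1), this proves the upper bound. □

## 5. A comparative example

Take $n=1$, $m=2$ and $\varepsilon=1/100$, and let $\rho\to\infty$. The optimal numbers of calls are as follows.

| Information returned | Number of calls |
|---|---|
| Neutral cut | $\Theta(\ln\rho)$ |
| Deep cut | $\Theta(\ln\ln\rho)$ |
| Violated LMI | $\Theta(1)$ |

The last two rows follow from Theorems 2 and 3. In the first row, bisection gives the upper bound. For the lower bound, take $F=\mathrm{diag}(x-\vartheta-r,\ \vartheta-x-r)$. A neutral-cut call then has three possible answers, while there are $\Omega(\rho)$ disjoint candidates for $\mathcal X$.

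## 6. Conclusions

Allowing a small violation probability does not free cutting plane methods from the inner radius, even with deep cuts and $2\times2$ LMIs. Keeping the violated LMIs does. Theorem 3 gives the optimal order of the number of calls in fixed dimension when $m\ge n+1$.

Two cases remain open. For fixed $n,m\ge2$ and fixed $\varepsilon$, we know only that $N_{\rm cut}$ lies between the orders $\ln\ln\rho$ and $\ln\rho$. We have also not determined $N_{\rm LMI}$ for $m\le n$.

## Appendix A. Proof of the lower bound in Theorem 3

We hide a binary word in the constraints. Those that would disclose a late letter are violated only where much more probable constraints are violated too. Norms are Euclidean.

### A.1. Ladders

Fix integers $b,q\ge1$. A *ladder* in $\mathbb R^d$, of length $T$ and size $B\ge16$, has the following data.

- There are at most $3T$ indices $i$, each with a *stage* $\tau(i)\in\{0,\dots,T\}$ and an integer *rank* $\pi(i)$.
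- Some disjoint runs of $q$ consecutive stages are called *cores*. Each core stage carries two indices of rank $0$, and no other index has rank $0$.
- For each word $\sigma\in\{\pm1\}^T$ there are $B$-Lipschitz functions $f_i^\sigma(x)=\|u(x)\|+v(x)$, with $u:\mathbb R^d\to\mathbb R^d$ and $v$ affine. Their coefficients depend only on $\sigma_1,\dots,\sigma_{\tau(i)}$.
- There is a *decoder* $\hat\sigma:\mathbb R^d\to\{\pm1\}^T$.

Only the functions depend on $\sigma$. With $\beta_d=1+2^{1-d}$, we require:

**(L1)** Some $c^\sigma$ with $\|c^\sigma\|\le1$ has $f_i^\sigma(c^\sigma)\le0$ for all $i$.

**(L2)** If $\hat\sigma(x)\ne\sigma$, then $\max_if_i^\sigma(x)\ge1$.

**(L3)** Suppose that $\hat\sigma(x)$ first errs at position $t$, that $\tau(i)>t$, and that $f_i^\sigma(x)>0$. Then $f_l^\sigma(x)\ge\beta_df_i^\sigma(x)$ for some $l$. Moreover, either $\pi(l)<\pi(i)$, or both indices have rank $0$, lie in the same core, and $\tau(l)=t$.

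**Proposition 1.** *There is a ladder in $\mathbb R^n$ with $K=1+(n-1)(b+1)$ consecutive ranks, $b^{n-1}q\le T\le nb^{n-1}q$, and $\ln B=O(b^{n-1}q)$.*

### A.2. Proof of Proposition 1

*Dimension one.* Take a single core, with $T=q$ and $B=16^q$. Put $\theta_t=\sum_{s\le t}\sigma_s4^{-s}$ and
$$f_{t,\pm}(x)=\alpha_t\big(\pm(x-\theta_t)-4^{-t}/3\big),\qquad \alpha_t=2\cdot4^{2q-t}.$$
Decode the $t$th letter as the sign of $x-\theta_{t-1}$, using the letters already decoded. Since $|\theta_s-\theta_t|\le4^{-t}/3$ for $s>t$, the point $\theta_q$ gives (L1).

If the first error is at $t$, then $e=|x-\theta_t|\ge4^{-t}$. Hence $\max_\pm f_{t,\pm}\ge2\alpha_te/3\ge1$, while $f_{s,\pm}\le4\alpha_se/3\le\alpha_te/3$ for $s>t$. This gives (L2) and (L3).

*Adding a dimension.* Given a ladder in $\mathbb R^d$, we use variables $x=(y,w)\in\mathbb R^d\times\mathbb R$ and words $(s_1,\sigma^1,\dots,s_b,\sigma^b)$ of length $b(T+1)$. Each $s_j$ is one letter, whose position we call $t_j$.

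Put $\lambda=1/(100B)$, $r_j=\lambda^{2j-1}$, $a_0=0$, and
$$\eta_j=a_{j-1}+s_jr_je_1,\qquad a_j=\eta_j+\lambda r_jc^{\sigma^j},\qquad y_j=\frac{y-\eta_j}{\lambda r_j},$$
where $e_1$ is the first unit vector. For $k>j$, both $\eta_k$ and $a_k$ are within $2\lambda^2r_j$ of $a_j$, and within $2\lambda r_j$ of $\eta_j$.

Decode $s_j$ as the sign of $e_1^T(y-a_{j-1})$, and $\sigma^j$ as $\hat\sigma(y_j)$, again using the letters already decoded. We claim that
$$\text{an error at or before position }t_k\ \text{ implies }\ \|y-\eta_k\|\ge r_k.\tag{A.1}$$
A first error at $s_j$ gives $\|y-\eta_j\|\ge r_j$. A first error inside $\sigma^j$ gives $\|y_j-c^{\sigma^j}\|\ge1/B$ by (L1) and (L2), that is, $\|y-a_j\|\ge100\lambda^2r_j$. In both cases the triangle inequality yields (A.1).

Lift $\eta_j$ to the unit vector $\nu_j=(\eta_j,\sqrt{1-\|\eta_j\|^2})$. The lift is $\sqrt2$-Lipschitz on $\|y\|\le1/2$, which contains all $\eta_j$ and $a_j$. Define the affine functions
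$$G_j(x)=\frac{16B}{\lambda r_j^2}(1-\nu_j^Tx)=\frac{8B}{\lambda r_j^2}\big(1-\|x\|^2+\|x-\nu_j\|^2\big).\tag{A.2}$$
With $\alpha=\lambda^4/12$ and $A=\lambda^{-4b}$, the new functions are of three kinds.

- The *copies* $\phi_{ji}=4f_i^{\sigma^j}(y_j)-1-G_j$ have stage $t_j+\tau(i)$ and rank $\pi(i)$. They inherit their cores.
- The *keys* $\kappa_j=\alpha^j(G_j-1)$ have stage $t_j$. Their ranks increase with $j$ and exceed all old ranks.
- The *mask* $6\cdot2^dA(\|x\|-1)$ has stage $0$ and a rank below all others.

Copies and keys are $A$-Lipschitz. There are at most $3bT+b+1\le3b(T+1)$ indices.

*Property (L1).* Take the lift of $a_b$. There the mask vanishes, $0\le G_j\le64B\lambda\le1$, and $\|y_j-c^{\sigma^j}\|\le2\lambda$. Hence $\kappa_j\le0$ and $\phi_{ji}\le8B\lambda-1\le0$.

*Points with $\|x\|\le1$.* Here all $G_j\ge0$. If there is an error at or before $t_j$, then (A.1) and (A.2) give $\|y_j\|\ge1$ and
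$$G_j\ge8B\|y_j\|\ge\max\{3,\ 4f_i^{\sigma^j}(y_j)\}\quad\text{for all }i.\tag{A.3}$$
If the first error is inside $\sigma^j$, the old (L2) gives $\max_i\phi_{ji}\ge3-G_j$. In either case,
$$3-G_j\le\max\{0,\ \max_i\phi_{ji}\}.\tag{A.4}$$
Apply this with $j=b$, according as $G_b\le2$ or $G_b>2$. Any error makes some copy or key at least $\alpha^b$.

We next verify (L3) with the factor $\beta_d$. Let a positive copy $\phi_{ji}$ have stage beyond the first error. By (A.3), that error is inside $\sigma^j$. The old (L3) applies, and subtracting $1+G_j\ge0$ preserves its inequality.

Now let a positive key $\kappa_j$ have stage beyond the first error, so that $j\ge2$. From (A.2) and $\|\nu_j-\nu_{j-1}\|^2\le8\lambda^2r_{j-1}^2$ we obtain
$$\lambda^4G_j\le2G_{j-1}+128B\lambda\le2G_{j-1}+2.$$
Since $(G+1)/3\le\max\{3-G,G-1\}$ for every real $G$,
$$2\kappa_j\le\alpha^{j-1}(G_{j-1}+1)/3\le\max\{3-G_{j-1},\ \kappa_{j-1}\}.$$
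By (A.4) for $j-1$, some function of smaller rank is at least $2\kappa_j$.

*Points with $\|x\|=1+\Delta>1$.* Redefine the decoder at $x$ to be its value at $\bar x=x/\|x\|$. Copies and keys differ by at most $A\Delta$ between $x$ and $\bar x$. So after an error, either the mask or one of them is at least $\alpha^b/2$.

Let a copy or key $\psi$, of stage beyond the first error, have $\psi(x)>0$. If the mask is at least $2\psi(x)$, then (L3) holds. Otherwise $A\Delta\le\iota\,\psi(x)$ with $\iota=2^{-d}/3$, so $\psi(\bar x)\ge(1-\iota)\psi(x)>0$. The function that dominates $\psi$ at $\bar x$ then has value at $x$ at least
$$(\beta_d(1-\iota)-\iota)\psi(x)\ge(\beta_d-3\iota)\psi(x)=\beta_{d+1}\psi(x).$$

Multiplying all functions by $2\alpha^{-b}$ gives (L2). The new size $B'=12\cdot2^dA\alpha^{-b}$ has $\ln B'=O(b\ln B)$. After $n-1$ such steps, the proposition follows. □

### A.3. From a ladder to a bound on the calls

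Take the constraints $f_i^\sigma(x)\le1/2$. They are LMIs of any size $m\ge n+1$, since
$$\|u\|+v=\lambda_{\max}\begin{bmatrix}v&u^T\\u&vI\end{bmatrix}$$
and $u$ may be padded with zeros. Their solution set contains the ball of radius $1/(2B)$ around $c^\sigma$. It lies in $[-2,2]^n$, by the last mask or, for $n=1$, by $f_{1,\pm}$. So Assumption 1 holds, after scaling, if $\rho\ge4B$.

Put $\zeta=1/(36T^2)$, and give index $i$ a probability proportional to $\zeta^{\pi(i)}w_i$. Here $w_i=1$ for negative rank, $w_i=2^{-s}$ for rank $0$ at the $s$th stage of a core, and $w_i=2^{-q}$ for positive rank. This has two consequences:

- the indices of rank above $\pi(i)$ have total probability at most $1/(12T)$ times that of $i$;
- every index has probability above $\zeta^K2^{-q}$.

Assume $\varepsilon\le\zeta^K2^{-q}$. A successful output then satisfies every constraint, so by (L2) it decodes to $\sigma$.

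Draw $\sigma$ uniformly, and consider a scheme with $H\le T$ calls. Attach to each call an infinite sequence of independent indices, of which the oracle examines at most $N$.

Define an *ideal oracle* as follows. If the query first errs at $t$, it treats all indices of stage above $t$ as satisfied, with one exception. If a rank-$0$ index $l$ of stage $t$ is violated, the rank-$0$ indices of its core are examined as usual. If the query has no error, nothing is ignored.

By (L3), an ignored violated index never has the least rank among the violated ones. So the true and ideal answers to a call differ with probability at most $1/(12T)$. The two runs differ with probability at most $1/12$.

In the ideal run, we disclose a growing prefix of $\sigma$ that determines all the answers. At each call, disclose letters up to the first error $t$, or all letters if there is none. The undisclosed letters are fair bits, so this adds at most $2$ letters in expectation.

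In the exceptional case, also disclose letters up to the largest stage $t+Y$, $Y\ge0$, of a rank-$0$ index of that core drawn no later than the first occurrence of $l$. For $j\ge1$,
$$\Pr\{Y\ge j\}\le\sum_{s\ge j}2\cdot2^{-s}=2^{2-j},$$
so $\mathbb EY\le4$. Each decision to disclose uses only disclosed letters and randomness independent of $\sigma$. The remaining letters therefore stay uniform.

Treat the output as a last query. The expected number of disclosed letters is at most $6H+2$, and success requires all $T$ of them. The success probability of the true run is thus at most
$$\frac1{12}+\frac{6H+2}{T}.$$
Hence $N_{\rm LMI}\ge T/24$ whenever $T\ge8$.

### A.4. Choice of the parameters

By Proposition 1, the conditions on $\varepsilon$ and $\rho$ hold if, for a suitable constant $C$,
$$C\big(q+b\ln(2bq)\big)\le L,\qquad Cb^{n-1}q\le\ln\rho.$$
For small $c$ and large $L$, the first condition holds for $q=\lfloor cL\rfloor$ and $b=\lfloor cL/\ln L\rfloor$, and for all smaller pairs. Decrease $b$ or $q$ one unit at a time, keeping both positive, until the second holds. Each decrease divides $b^{n-1}q$ by at most $2^n$. For large $\Gamma$ this yields $T\ge b^{n-1}q=\Omega(\Gamma)$.

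For bounded $\Gamma$ it suffices that $N_{\rm LMI}\ge1$. This holds because, for $\rho\ge4$, there are two instances with $2n$ equally likely linear constraints, all of them faces of boxes, or with a single ball constraint each, and the latter can be given disjoint solution sets. No scheme without calls succeeds on both ball instances with probability $2/3$. □
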